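\documentclass[aps,prx,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\scD}{\mathcal{D}}
\newcommand{\scP}{\mathcal{P}}
\newcommand{\dsE}{\mathbb{E}}
\newcommand{\dsZ}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Poi}{\operatorname{Poi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Sample-Complexity Hierarchy for Quantum Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparing two ensembles of quantum states becomes more expensive as one
compares higher moments. Yao, Li, Chen and Zhuang made this precise: for
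uniform ensembles of $N$ pure states and fixed $k$, the distance MMD-$k$ takes
$\Theta(N^{1-1/k})$ samples to estimate. We give a short proof of both bounds,
using the fact that the distance ignores how states are labeled. For the lower
bound we hide only the labeling of two fixed ensembles. The distance then takes
exactly two values, and no concentration argument is needed. For the upper
bound we split labels at random, so that one argument covers both the sparse
and the dense regime. The same constructions give the sharp sample complexity
$\Theta_k(\max\{s^{1/k}N^{1-1/k},s\})$ for small error $\epsilon$ and failure
probability $\delta$, where $s=\epsilon^{-2}\log(1/\delta)$.
\end{abstract}

\maketitle

\section{Introduction}

A generative model is trained by reducing a distance between its output and the
data, and the cost of training depends on how many samples that distance
requires. When the data are quantum states~\cite{QuDDPM}, a sample consists of
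a random classical label and one physical copy of the state with that label.
The learner cannot ask for a second copy. Any quantity that is nonlinear in the
individual states must be extracted from labels that happen to repeat.

Yao, Li, Chen and Zhuang~\cite{YLCZ} turned this observation into a hierarchy.
Their distance MMD-$k$ compares the $k$-th moments of two ensembles. It
separates more ensembles as $k$ grows, and for fixed $k$ and fixed small error
its sample complexity on uniform ensembles of $N$ pure states is
\begin{equation}\label{eq:main}
M=\Theta\big(N^{1-1/k}\big),
\end{equation}
even when arbitrary joint measurements are allowed
\cite[Theorems V.2 and V.3]{YLCZ}. The exponent is that of the $k$-fold
birthday problem. The aim of this paper is to prove both theorems with little
beyond the birthday count.

{\bf Our contributions.}
We use two operations that change the labels of an ensemble and leave its
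moments fixed.

The first is \emph{relabeling}, which gives the lower bound. In
Ref.~\cite{YLCZ}, each label receives an independent random vertex of a regular
$k$-gon. The ensemble and its distance to the reference are therefore random.
The proof has to compute the prior-averaged moment operators, separate two
reference distances, bound a Hilbert--Schmidt variance, and carry the resulting
fluctuations into the final test. We instead put \emph{all} vertices of each
polygon into the ensemble and shift their labels cyclically at random. The
distance is not random at all: it is zero under one hypothesis, and a single
matrix entry bounds it below under the other. The result holds for every
$N\ge k$ and every failure probability below $1/2$.

The second is \emph{label splitting}, which shortens the upper bound.
Reference~\cite{YLCZ} treats a sparse and a dense regime with different block
constructions, using multinomial occupancy estimates, negative association, and
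separate bounds on measurement noise and label noise. Appending a random tag to
each label removes the dense regime. A Poisson sample size makes the number of
usable labels binomial, and one bounded-difference inequality controls both
kinds of noise. The bound improves as well: the term $N\log(N/\delta)$
disappears, and the hidden constant is absolute.

Finally, a smaller rotation of the same polygons shows that this upper bound is
optimal jointly in $N$, $\epsilon$ and $\delta$. That refinement is not needed
for Eq.~\eqref{eq:main}.

{\bf Related works.}
{\em Distances and tests for quantum ensembles.}
The closest work is Ref.~\cite{YLCZ}. From it we take the equatorial polygons
rotated by $\pi/k$, the small offsets that keep states distinct, the union
bound over collisions, and the SWAP measurement on blocks of $k$ copies. Yao
and Zhuang~\cite{YZ} study testing between two ensembles whose labeling is
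unknown. They describe the sampled state through a M\"obius expansion over set
partitions, and remark that the methods of Ref.~\cite{YLCZ} give the scaling
$N^{1-1/k}$ in that setting. Our labelings are independent across polygons, so
the sampled state factorizes and no expansion is required.

{\em Frame potentials.}
Bao, Fang, Nakata and Wang~\cite{BFNW} estimate the frame potential, which is a
self term of MMD-$k$. They obtain $\Theta(k/\epsilon^2)$ samples when copies
are available on demand. For single labeled copies they give an upper bound
that allows general weights and is linear in $N$, up to logarithms, for uniform
ones.

{\em Classical distribution testing.}
Invariance under relabeling is a standard source of lower bounds for symmetric
properties~\cite{Valiant}, and the exponent $1-1/k$ also governs the estimation
of R\'enyi entropy of integer order~\cite{AOST}. Poisson sampling is routine in
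this literature. The device of splitting labels comes from Diakonikolas and
Kane~\cite{DK}.

\section{Preliminary: Quantum Ensembles and Their Moments}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

\begin{definition}[\textbf{Pure ensemble}]
An $N$-state pure ensemble $\scE=\{(p_i,\rho_i)\}_{i=1}^N$ assigns to each
label $i$ a probability $p_i>0$ and a pure state $\rho_i$ on $\mathbb C^d$,
with distinct labels carrying distinct states. It is uniform if all $p_i=1/N$.
Its $k$-th moment is $\mu_k(\scE)=\sum_ip_i\rho_i^{\otimes k}$.
\end{definition}

Two ensembles are regarded as equal if they differ by a permutation of labels.
Throughout, $d\ge2$. All our examples use the equatorial qubit states
\begin{equation}\label{eq:equator}
\rho(\theta)=\frac12\begin{pmatrix}1&e^{-i\theta}\\ e^{i\theta}&1\end{pmatrix},
\qquad
\Tr[\rho(\theta)\rho(\theta')]=\cos^2\frac{\theta-\theta'}2,
\end{equation}
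and so they embed in every such dimension.

\section{MMD-$k$: Discriminative Power and Regular Polygons}
\label{sec:mmd}

This section recalls the distance and records two of its properties (with
proofs in Appendix~\ref{app:properties}).

\begin{definition}[\textbf{MMD-$k$}~\cite{YLCZ}]
For $a,b\in\{1,2\}$, let
$\bar F_{ab}=\dsE_{\rho\sim\scE_a,\,\sigma\sim\scE_b}[\Tr(\rho\sigma)^k]$, with
$\rho$ and $\sigma$ independent. Then
\begin{equation}\label{eq:def}
\scD^{(k)}(\scE_1,\scE_2)=\bar F_{11}+\bar F_{22}-2\bar F_{12}.
\end{equation}
\end{definition}

Since $\Tr(\rho\sigma)^k=\Tr(\rho^{\otimes k}\sigma^{\otimes k})$, we have
$\bar F_{ab}=\Tr[\mu_k(\scE_a)\mu_k(\scE_b)]$, and hence
\begin{equation}\label{eq:HS}
\scD^{(k)}(\scE_1,\scE_2)=\|\mu_k(\scE_1)-\mu_k(\scE_2)\|_{\rm HS}^2 .
\end{equation}
The right side is the sum of the squared moduli of all matrix entries.

The lower bound rests on the following fact. The angles $\beta_j$ in it need
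not be equal, which is what allows several labels to share a polygon.

\begin{lemma}[\textbf{Fewer than $k$ qubits cannot orient a $k$-gon}]
\label{lem:polygon}
For $t<k$ and any angles $\beta_1,\dots,\beta_t$, the operator
\[
\Gamma(\varphi)=\frac1k\sum_{z\in\dsZ_k}\ \bigotimes_{j=1}^t
\rho\Big(\varphi+\beta_j+\frac{2\pi z}k\Big)
\]
does not depend on $\varphi$.
\end{lemma}

For completeness we also include the discriminative side of the hierarchy
\cite[Lemmas III.3 and III.4]{YLCZ}. The sample bounds do not use it.

\begin{lemma}[\textbf{Hierarchy of discriminative power}]\label{lem:power}
If $\scD^{(k)}$ vanishes on a pair of ensembles, so does $\scD^{(k')}$ for
every $k'\le k$. Moreover, $\scD^{(k)}$ is positive on all pairs of different
pure ensembles with at most $N$ states if and only if $k\ge N$.
\end{lemma}

\section{Sampling and Measurement Model}

An estimator with budget $M$ receives $M$ independent labeled samples from each
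ensemble. It reads the list $L$ of all labels, applies any measurement
depending on $L$ to the $2M$ registers, and outputs a real number
$\widehat\scD$. This covers adaptive protocols with quantum memory, since their
samples can be drawn in advance.

We call the estimator \emph{$(\epsilon,\delta)$-accurate} on a pair of labeled
ensembles if
\[
\Pr\big[\,|\widehat\scD-\scD^{(k)}(\scE_1,\scE_2)|>\epsilon\,\big]\le\delta .
\]
The sample complexity $M(N,\epsilon,\delta)$ is the least budget for which one
estimator is accurate on all pairs of $N$-state uniform pure ensembles. As
usual we take $\delta\le1/2$. We may also take $\epsilon\le1$, because
$0\le\scD^{(k)}\le2$.

\section{Sample Complexity of Estimating MMD-$k$}
\label{sec:complexity}

\subsection{Scaling with the ensemble size}

Equation~\eqref{eq:main} consists of the next two theorems.

\begin{theorem}[\textbf{Lower bound for arbitrary measurements}]
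\label{thm:lower}
Let $N\ge k\ge2$, $\epsilon_0=4^{-k-1}$ and $\delta_0\in(0,1/2)$. There is a
finite family of pairs of labeled $N$-state uniform pure qubit ensembles such
that an estimator that is $(\epsilon_0,\delta_0)$-accurate on every pair in the
family has budget
\[
M\ge e^{-1}(1-2\delta_0)^{1/k}\,N^{1-1/k}.
\]
\end{theorem}

This implies Theorem V.2 of Ref.~\cite{YLCZ}, which asserts
$M\ge c_kN^{1-1/k}$ for some $\epsilon_0,\delta_0,c_k$ and all large $N$. (The
proof given there has the same $\epsilon_0$, takes $\delta_0=1/16$, and yields
a value of $c_k$ larger than ours by a factor of order $k$.) Our proof is in
Appendix~\ref{app:lower}.

\begin{theorem}[\textbf{Upper bound in all regimes}]\label{thm:upper}
Let $k,N\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and
$s=\epsilon^{-2}\log(1/\delta)$. In every dimension,
\begin{equation}\label{eq:upper}
M(N,\epsilon,\delta)\le Ck\max\big\{s^{1/k}N^{1-1/k},\,s\big\},
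\end{equation}
where $C$ is an absolute constant.
\end{theorem}

This implies both cases of Theorem V.3 of Ref.~\cite{YLCZ}. If
$k!\,s\lesssim N$, the first term dominates up to a constant, and
$k\le e\,(k!)^{1/k}$ gives the bound $O((k!\,s)^{1/k}N^{1-1/k})$. In every
case, Eq.~\eqref{eq:upper} is at most $C\max\{ks,kN\}$, which is within the
other bound $O(\max\{ks,N(\log(N/\delta)+k)\})$. The protocol and its analysis
are in Appendix~\ref{app:upper}.

\subsection{Scaling with the error and the failure probability}

For fixed $k$, neither term in Eq.~\eqref{eq:upper} can be improved (with proof
in Appendix~\ref{app:sharp}).

\begin{theorem}[\textbf{Sharp sample complexity}]\label{thm:sharp}
For $N\ge k\ge2$, $0<\epsilon\le4^{-k-1}$ and $0<\delta\le1/8$,
\[
M(N,\epsilon,\delta)=\Theta_k\big(\max\{s^{1/k}N^{1-1/k},\,s\}\big),
\qquad s=\epsilon^{-2}\log(1/\delta).
\]
\end{theorem}

\section{Conclusion and Discussion}

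Both halves of the hierarchy follow from the freedom to change labels without
changing moments. The lower bound shows in addition that the difficulty is
present even when the unknown ensemble is one of two fully known sets of qubit
states. Not knowing which label names which state already costs $N^{1-1/k}$
samples.

We have treated uniform weights, and we have not revisited the results of
Ref.~\cite{YLCZ} on the Wasserstein distance or on protocols without quantum
memory. As in that work, the gap in our hard instance is exponentially small in
$k$. The argument therefore does not determine the optimal dependence on $k$ at
constant error.

\appendix

\section{Properties of MMD-$k$: Proofs for Section~\ref{sec:mmd}}
\label{app:properties}

\subsection{Proof of Lemma~\ref{lem:polygon}}

\begin{proof}
By Eq.~\eqref{eq:equator}, each entry of $\Gamma(\varphi)$ is a trigonometric
polynomial of degree at most $t<k$. It has period $2\pi/k$, so all its
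frequencies are multiples of $k$. Hence it is constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}

\begin{proof}
This is a condensed form of the argument in Ref.~\cite{YLCZ}. The first claim
follows from Eq.~\eqref{eq:HS} by taking partial traces. If $k<N$, a regular
$N$-gon on the equator and its rotation by $\pi/N$ are different ensembles with
the same $k$-th moment, by Lemma~\ref{lem:polygon} applied to an $N$-gon.

Now let $k\ge N$ and $\mu_k(\scE_1)=\mu_k(\scE_2)$. Suppose $\ket\psi$ has
weight $p>0$ in $\scE_1$ and weight $q\ge0$ in $\scE_2$. For each state of
$\scE_2$ other than $\ket\psi$, choose a vector orthogonal to it but not to
$\ket\psi$. Let $\ket v$ be the tensor product of these vectors, padded to $k$
factors with copies of $\ket\psi$. Then
$c=|\langle v|\psi^{\otimes k}\rangle|^2>0$, and
\[
pc\le\bra v\mu_k(\scE_1)\ket v=\bra v\mu_k(\scE_2)\ket v=qc .
\]
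Thus $p\le q$ for every state of $\scE_1$. Both sets of weights sum to one, so
the ensembles are equal.
\end{proof}

\section{Sample Complexity: Proofs for Section~\ref{sec:complexity}}

\subsection{Proof of Theorem~\ref{thm:lower}: lower bound by relabeling}
\label{app:lower}

\begin{proof}
\emph{The ensembles.}
Let $n=\lfloor N/k\rfloor$, so that $N/2<nk\le N$, and fix distinct angles
$\alpha_1,\dots,\alpha_n\in[0,\pi/(3k)]$. For an angle $\varphi$ and
$z\in\dsZ_k^n$, define a uniform ensemble $\scP_{\varphi,z}$ by giving the
label $(a,r)\in[n]\times\dsZ_k$ the state
\[
\rho\Big(\varphi+\alpha_a+\frac{2\pi(r+z_a)}k\Big).
\]
The $k$ labels with first coordinate $a$ form \emph{polygon $a$}. The other
$N-nk$ labels carry fixed distinct pure states off the equator. All $N$ states
are distinct, since the $\alpha_a$ are distinct modulo $2\pi/k$. The vector $z$
only permutes labels, so
\[
D(\varphi):=\scD^{(k)}(\scP_{0,0},\scP_{\varphi,z})
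\]
does not depend on $z$. The hard family consists of the pairs
$(\scP_{0,0},\scP_{\varphi,z})$ with $\varphi\in\{0,\pi/k\}$.

\emph{The two distances.}
Clearly $D(0)=0$. Since
$\bra{1^k}\rho(\theta)^{\otimes k}\ket{0^k}=2^{-k}e^{ik\theta}$,
\begin{equation}\label{eq:corner}
\bra{1^k}\big[\mu_k(\scP_{0,0})-\mu_k(\scP_{\varphi,z})\big]\ket{0^k}
=w\,(1-e^{ik\varphi}),
\qquad
w:=2^{-k}\,\frac kN\sum_{a=1}^ne^{ik\alpha_a}.
\end{equation}
Here $\operatorname{Re}w>2^{-k-2}$, because $\cos k\alpha_a\ge1/2$ and
$nk>N/2$. Keeping only this entry and its conjugate in Eq.~\eqref{eq:HS} gives
$D(\pi/k)\ge8|w|^2>2\epsilon_0$. For an accurate estimator, the event
$\{\widehat\scD>\epsilon_0\}$ therefore has probability at most $\delta_0$ when
$\varphi=0$, and at least $1-\delta_0$ when $\varphi=\pi/k$. This holds for
each $z$, and hence for uniformly random $z$.

\emph{The birthday count.}
The labels $L$ are uniform whatever $\varphi$ and $z$ are. Let $X$ be the
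number of $k$-subsets of the $M$ samples from the second ensemble whose labels
all lie in one polygon. Then
\begin{equation}\label{eq:birthday}
\dsE X=\binom Mk\,n\Big(\frac kN\Big)^k
\le\Big(\frac{eM}k\Big)^k\Big(\frac kN\Big)^{k-1}
=\frac{(eM)^k}{kN^{k-1}}.
\end{equation}
Fix $L$ with $X=0$ and average the quantum input over $z$. The $z_a$ are
independent, so the result is a tensor product of fixed states and one operator
for each polygon. Every polygon was sampled fewer than $k$ times, so by
Lemma~\ref{lem:polygon} none of these operators depends on $\varphi$. On the
event $X=0$, the output thus has the same law under both hypotheses. It follows
that
\[
1-2\delta_0\le\Pr[X\ge1]\le\dsE X\le\frac{(eM)^k}{N^{k-1}},
\]
which is the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: upper bound by label splitting}
\label{app:upper}

The textbook facts (F1)--(F3) used here are stated in
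Appendix~\ref{app:facts}.

\begin{proof}
Put $m=\lceil608\,\epsilon^{-2}\log(18/\delta)\rceil=O(s)$.

\emph{Splitting the labels.}
Append to the label of each sample an independent uniform tag from a set of
size $\lceil4m/N\rceil$. The samples now come from uniform lists of $N'$
states, where $4m\le N'\le N+4m$. Every original state is repeated equally
often, so each $\bar F_{ab}$ is unchanged. Nothing below requires the states to
be distinct.

\emph{Collecting a batch.}
Set $q=(4m/N')^{1/k}\le1$ and $\Lambda=4kqN'\ge16m$. Draw $K\sim\Poi(\Lambda)$
and abort if $K>2\Lambda$. Otherwise take $K$ samples from one ensemble, and
call a label \emph{full} if it occurs at least $k$ times. Abort if fewer than
$m$ labels are full. Otherwise choose a uniformly random ordered list of $m$
distinct full labels, and keep a block of $k$ copies for each. By symmetry,
given no abort, this list is uniform among all ordered lists of $m$ distinct
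labels in $[N']$.

To bound the probability of aborting, first ignore the cap on $K$. By (F1), the
label counts are independent $\Poi(4kq)$ variables. Such a count is obtained
from $\Poi(4k)$ items by retaining each with probability $q$. By Chebyshev's
inequality there are at least $k$ items with probability at least
$1-4k/(3k)^2>1/2$, and the first $k$ are then all retained with probability
$q^k$. The number of full labels is therefore binomial, with mean at least
$N'q^k/2=2m$. By (F2), the batch aborts with probability at most
$e^{-m/4}+e^{-\Lambda/3}\le2e^{-m/4}$.

\emph{Measuring two batches.}
To estimate $\bar F_{ab}$, collect independent batches from $\scE_a$ and
$\scE_b$, also when $a=b$, and condition on neither aborting. Write
$\rho_{i_r}^{\otimes k}$ and $\sigma_{j_r}^{\otimes k}$ for their $r$-th
blocks. For each $r\in[m]$, measure the operator that swaps these two blocks.
Given the labels, the outcomes $Z_r\in\{\pm1\}$ are independent, with means
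$\Tr(\rho_{i_r}\sigma_{j_r})^k$. Each pair $(i_r,j_r)$ is uniform on $[N']^2$,
so $\widehat F_{ab}=m^{-1}\sum_rZ_r$ has mean $\bar F_{ab}$.

We realize the law of this sum as a function of independent variables, using
the Fisher--Yates shuffle. Let $u_r$ be uniform on $\{r,\dots,N'\}$, let
$\tau_r$ exchange $r$ and $u_r$, and set $i_r=\tau_1\tau_2\cdots\tau_m(r)$.
This gives the correct law, because $i_r=\tau_1\cdots\tau_{r-1}(u_r)$ is
uniform on the labels other than $i_1,\dots,i_{r-1}$. Generate $(j_r)$ from
variables $v_r$ in the same way. Finally, take $\xi_r$ uniform on $[0,1]$, and
let $Z_r=1$ exactly when $2\xi_r\le1+\Tr(\rho_{i_r}\sigma_{j_r})^k$.

Changing one $u_r$ alters $\tau_r$ at no more than three points. The same is
then true of $\tau_1\cdots\tau_m$, so $\sum_rZ_r$ moves by at most $6$.
Likewise one $v_r$ moves it by at most $6$, and one $\xi_r$ by at most $2$. The
squares of these bounds add up to $76m$, and (F3) gives
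\[
\Pr\big[\,|\widehat F_{ab}-\bar F_{ab}|>\epsilon/4\,\big]
\le2e^{-m\epsilon^2/608}.
\]

\emph{The estimator.}
Output $\widehat F_{11}+\widehat F_{22}-2\widehat F_{12}$, or $0$ if any of the
six batches aborts. By Eq.~\eqref{eq:def}, the error exceeds $\epsilon$ with
probability at most $12e^{-m/4}+6e^{-m\epsilon^2/608}\le\delta$. Each ensemble
supplies three batches, so the budget is at most
\[
6\Lambda=24k\,(4m)^{1/k}(N')^{1-1/k}
=O\big(k\max\{s^{1/k}N^{1-1/k},\,s\}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: a smaller rotation}
\label{app:sharp}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, keep the
notation of Appendix~\ref{app:lower}, including $\epsilon_0=4^{-k-1}$.

\emph{The two distances.}
Each entry of $\mu_k(\scP_{\varphi,z})$ is a trigonometric polynomial in
$\varphi$ with period $2\pi/k$. Apart from the entry in Eq.~\eqref{eq:corner}
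and its conjugate, all have degree less than $k$ and so are constant. Hence
$D(\varphi)=4|w|^2(1-\cos k\varphi)$. Choose $\eta\in(0,\pi/2]$ with
$\sin\eta=\epsilon/\epsilon_0$, and put $\varphi_\pm=(\pi/2\pm\eta)/k$. Then
\[
D(\varphi_+)-D(\varphi_-)=8|w|^2\sin\eta>2\epsilon .
\]
An $(\epsilon,\delta)$-accurate estimator therefore gives a test between
$\varphi_+$ and $\varphi_-$, for uniformly random $z$, whose two error
probabilities sum to at most $2\delta$. For fixed $z$, the two states that a
polygon label may carry have fidelity
\[
f=\cos^2\frac\eta k\ge\frac{1+\cos\eta}2\ge1-\frac{\sin^2\eta}2
\ge e^{-\epsilon^2/\epsilon_0^2}.
\]

\emph{The informative samples.}
Call a polygon of the second ensemble \emph{crowded} if it is sampled at least
$k$ times, and let $T$ be the total number of samples in crowded polygons.
Since $t\le k\binom tk$ for $t\ge k$, we have $T\le\min\{M,kX\}$. Condition on
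$L$ and on the shifts $z_a$ of the crowded polygons, and average over the other
shifts. By Lemma~\ref{lem:polygon}, the two inputs have the form
$\omega\otimes\Phi_\pm$, where $\omega$ is common to both and $\Phi_\pm$ are
pure states with fidelity $f^T$. By (F4), the conditional error probabilities
sum to at least $1-\sqrt{1-f^T}\ge f^T/2$. Jensen's inequality now gives
$4\delta\ge\dsE f^T\ge f^{\dsE T}$. Together with Eq.~\eqref{eq:birthday} and
$\delta\le1/8$, this yields
\[
\min\Big\{M,\ \frac{(eM)^k}{N^{k-1}}\Big\}\ \ge\ \dsE T\ \ge\
\frac{\epsilon_0^2}{\epsilon^2}\log\frac1{4\delta}\ \ge\ \frac{\epsilon_0^2}3\,s .
\]
Hence $M=\Omega_k(s)$ and $M=\Omega_k(s^{1/k}N^{1-1/k})$.
\end{proof}

\section{Auxiliary Standard Facts}
\label{app:facts}

Theorem~\ref{thm:lower} uses none of the following. Theorem~\ref{thm:upper}
uses (F1)--(F3), and (F4) enters only in Theorem~\ref{thm:sharp}.

\begin{itemize}
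\item[(F1)] \emph{Poisson splitting}~\cite{MU}. If each of $\Poi(\lambda)$
items is independently placed in class $i$ with probability $p_i$, the class
sizes are independent $\Poi(\lambda p_i)$ variables.

\item[(F2)] \emph{Chernoff bounds}~\cite{MU}. A binomial variable $B$ with mean
$\lambda$ satisfies $\Pr[B\le\lambda/2]\le e^{-\lambda/8}$. Also
$\Pr[\Poi(\lambda)\ge2\lambda]\le e^{-\lambda/3}$.

\item[(F3)] \emph{Bounded differences}~\cite{McD}. If $S$ is a function of
independent variables, and changing the $j$-th variable changes $S$ by at most
$c_j$, then $\Pr[|S-\dsE S|\ge t]\le2\exp(-2t^2/\sum_jc_j^2)$ for all $t>0$.

\item[(F4)] \emph{Helstrom bound}~\cite{Helstrom}. The two error probabilities
of any test between states $\rho$ and $\sigma$ sum to at least
$1-\frac12\|\rho-\sigma\|_1$. For pure states,
$\frac12\|\rho-\sigma\|_1=\sqrt{1-\Tr(\rho\sigma)}$, and tensoring both with a
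common state leaves this distance unchanged.
\end{itemize}

\end{document}
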